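\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Local Sampling of Correlated Equilibria\\ in Separable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the players of a separable game can approximate a correlated equilibrium when each uses only information held within distance $r$ of her. Consider normalized games with reciprocal dependencies, at most $k$ head nodes per hyperlink, and arbitrary finite action sets. We show that on every network the optimal worst-case regret lies between $\kappa(r+1)/10$ and $2k\,\kappa(\lfloor r/3\rfloor)$, where $\kappa(r)$ measures how often links must be cut by a random clustering of radius $r$. The lower bound allows public randomness and coarse correlated equilibria, while the upper bound needs neither. Hence, for bounded $k$, a radius depending only on the accuracy exists exactly on the families of networks with Property A. When the number of actions is bounded, no-regret learning stopped at a public random time is known to work on every network. We prove that public randomness is indispensable on bounded-degree expanders, even for pairwise potential games. On vertex-transitive networks of bounded degree, symmetric protocols can do without it exactly when Property A holds.
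\end{abstract}

\section{Introduction}

In a network game, the incentives of a player are determined by a small part of the population. Graphical games \cite{KLS} record who affects whom. The separable games of Arditti, Como, and Fagnani \cite{ACF} also record how each utility splits into terms involving smaller groups, by means of a forward directed hypergraph (FDH-graph). Those authors describe this structure and relate it to Markov random fields in the case of potential games, refining \cite{BT}. They then ask what separability implies for the implementation and the behavior of learning algorithms. We address a basic form of this question: when do local incentives allow an equilibrium to be reached by local means?

Correlated equilibrium \cite{Aumann} is the natural candidate. In a graphical game, every correlated equilibrium has the same neighborhood marginals as one that factorizes over neighborhoods \cite{KKLO}. A correlated equilibrium can also be computed in polynomial time \cite{PR} and approached by no-regret learning \cite{HM,BM}. Yet each of these facts has a global ingredient. The factors in \cite{KKLO} may depend on the whole game, and the algorithm in \cite{PR} is centralized. The guarantees of learning concern the play at a random time common to all players, and they deteriorate as the action sets grow.

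We consider all protocols in which the action of a player depends only on the utilities and the random seeds within distance $r$ of her. The network is known in advance, and computation and message length are unrestricted. Any $r$ rounds of learning or negotiation between neighbors form such a protocol.

The first main result, Theorem \ref{th:main}, bounds the optimal regret from both sides on each individual network. It applies to normalized games with arbitrary finite action sets, on FDH-graphs whose dependencies are reciprocal. If hyperlinks have at most $k$ head nodes, it shows that a simple procedure is optimal, up to a factor $20k$ in the regret and about $3$ in the radius: divide the network at random into clusters, and play a Nash equilibrium in each. Neither public randomness nor the weaker notion of coarse correlated equilibrium permits more. The constants do not involve the degrees, and this is where separability gives more than graphicality. The main step, Lemma \ref{le:lower}, extracts a clustering of the network from an arbitrary protocol. For bounded $k$, it follows that local equilibrium play is equivalent to Property A, a notion of amenability from coarse geometry \cite{Yu,HR}.

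The second main result, Theorem \ref{th:public}, concerns a bounded number of actions. In this case learning succeeds on every network if the players share a random stopping time. We show that, without public randomness, every protocol of bounded radius leaves a constant mean regret on large bounded-degree expanders, already in pairwise potential games. For symmetric protocols on vertex-transitive networks of bounded degree, the dividing line is again Property A.

Several earlier works are close to ours. Solving a problem on the pieces of a decomposition is standard in local algorithms \cite{LS,HKNO}, and a similar idea gives approximate equilibria of Bayesian games \cite{HL}. Its relation to constraint satisfaction with unbounded alphabets is studied in \cite{RWZ}. Our upper bound follows this line, and our contribution lies in the converses. Distributed bounds are known for pure Nash equilibria and local optima \cite{HSCS,Balliu}, and for sampling a prescribed Markov random field \cite{FSY}. Hutchcroft, Rospuskova, and Tamuz \cite{HRT} characterize by an amenability condition the networks on which local communication yields nearly efficient play of a pure coordination game. Here the protocol may output any approximate correlated equilibrium, however inefficient, and we must rule out all of them.

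Section \ref{sec:background} fixes the notation and defines local protocols. Section \ref{sec:optimal} proves Theorem \ref{th:main} and applies it to several classes of networks. Section \ref{sec:public} treats bounded action sets, and Section \ref{sec:conclusion} lists what remains open.

\section{Technical background}\label{sec:background}

\subsection{Graph-theoretic preliminaries}

An \emph{FDH-graph} $\mc F=(\mc V,\mc D)$ has a finite node set $\mc V$ and a set $\mc D$ of hyperlinks $(i,\mc J)$, with tail $i\in\mc V$ and nonempty head set $\mc J\subseteq\mc V\setminus\{i\}$. Its \emph{order} is the largest size of a head set. Let $\mc N_i$ be the union of the head sets of the hyperlinks with tail $i$. We call $\mc F$ \emph{reciprocal} if $j\in\mc N_i$ implies $i\in\mc N_j$. This covers the undirected FDH-graphs of \cite{ACF}.

All FDH-graphs below are reciprocal. The sets $\mc N_i$ are then the neighborhoods of an undirected graph $\mc G=(\mc V,\mc E)$, the \emph{network} of $\mc F$. We assume that $\mc G$ is connected and has $n\ge2$ nodes. We write $d(i,j)$ for its distance and $B_r(i)$ for the ball of radius $r$ around $i$. A graph is itself regarded as an FDH-graph of order one. For probability distributions, $\|p-q\|=\frac12\sum_v|p(v)-q(v)|$ is the total variation distance.

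\begin{definition}
An \emph{$r$-kernel} is a family $p=(p_i)_{i\in\mc V}$, where $p_i$ is a probability distribution on $B_r(i)$. With minima taken over $r$-kernels, put
\[
\kappa_{\mc G}(r)=\min_p\max_{\{i,j\}\in\mc E}\|p_i-p_j\|,\qquad
\bar\kappa_{\mc G}(r)=\min_p\frac1{|\mc E|}\sum_{\{i,j\}\in\mc E}\|p_i-p_j\|.
\]
A family of networks has \emph{Property A} if $\sup_{\mc G}\kappa_{\mc G}(r)\to0$ as $r\to\infty$.
\end{definition}

This is the formulation of \cite{HR}, which agrees with that of \cite{Yu} for bounded degrees. A family of bounded degree is \emph{hyperfinite} \cite{Elek} if, for every $\eps>0$, there is $s$ such that each member splits into components of at most $s$ nodes after at most a fraction $\eps$ of its links is deleted.

\subsection{Game-theoretic preliminaries}

The players are the nodes, and they share a finite action set $\mc A$. Following \cite{ACF}, a game is \emph{$\mc F$-separable} if its utilities have the form
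\begin{equation}\label{eq:sep}
u_i(x)=\sum_{\mc J:\,(i,\mc J)\in\mc D}u_i^{\mc J}(x_i,x_{\mc J}),
\end{equation}
up to terms that do not depend on $x_i$. Such terms affect nothing below and are omitted. We regard the representation \eqref{eq:sep} as part of the game. To fix the scale, we call the game \emph{normalized} if
\[
\sum_{\mc J}\osc(u_i^{\mc J})\le1\qquad\forall i\in\mc V,
\]
where $\osc f=\max f-\min f$. (The word has a different meaning in \cite{ACF}.) A game is \emph{pairwise} if it is separable with respect to $\mc G$. Assigning each $j\in\mc N_i$ to a fixed head set that contains it turns a normalized pairwise game into a normalized $\mc F$-separable one.

For a random action profile $x$, the \emph{regret} and the \emph{coarse regret} of player $i$ are
\[
R_i=\max_{\sigma:\mc A\to\mc A}\E\big[u_i(\sigma(x_i),x_{-i})-u_i(x)\big],\qquad
R_i^c=\Big(\max_{a\in\mc A}\E\big[u_i(a,x_{-i})-u_i(x)\big]\Big)_+ .
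\]
Clearly $R_i^c\le R_i$. The law of $x$ is an $\eps$-correlated equilibrium if $\max_iR_i\le\eps$, and an $\eps$-coarse correlated equilibrium if $\max_iR_i^c\le\eps$. The \emph{mean regret} is $\frac1n\sum_iR_i$.

\subsection{Local protocols}

The next definition adapts the LOCAL model of distributed computing \cite{Linial}.

\begin{definition}
Fix $\mc F$ and $\mc A$, and let $(\omega_j)_{j\in\mc V}$ be independent random seeds whose laws do not depend on the game. A \emph{private protocol of radius $r$} specifies each action $x_i$ as a function of the terms $u_j^{\mc J}$ and the seeds $\omega_j$ with $j\in B_r(i)$, measurable in the seeds. In a \emph{public protocol}, all actions may also depend on one further independent seed.
\end{definition}

The functions may depend on $i$, $\mc F$, and $\mc A$ in any way. We measure the best achievable accuracy by
\[
\eps_{\mc F}(r)=\sup_{\mc A}\ \inf_{\text{private}}\ \sup_u\ \max_iR_i,\qquad
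\eps^c_{\mc F}(r)=\sup_{\mc A}\ \inf_{\text{public}}\ \sup_u\ \max_iR_i^c .
\]
The infima run over protocols of radius $r$, and $u$ runs over normalized $\mc F$-separable games with action set $\mc A$. The second quantity allows more protocols and asks less of them, so $\eps^c_{\mc F}(r)\le\eps_{\mc F}(r)$.

\begin{example}[No-regret learning]\label{ex:learning}
Let each player run the algorithm of Blum and Mansour \cite{BM} for $r$ rounds against the mixed strategies of her neighbors. With $m$ actions, her cumulative swap regret is $O(\sqrt{rm\log m})$. A public seed then selects a round uniformly, and the players independently sample their strategies of that round. This is a public protocol of radius $r$ with regret $O(\sqrt{m\log m/r})$ on every network.
\end{example}

\section{The optimal regret of local protocols}\label{sec:optimal}

In this section we convert kernels into protocols, and then protocols into kernels.

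\subsection{From kernels to equilibria}

We begin with a known coupling (see \cite{KT,AS}) and include its short proof.

\begin{lemma}\label{le:coupling}
Let $p$ be an $r$-kernel and let $(T_v)_{v\in\mc V}$ be independent exponential variables of mean one. Let $\ell(i)$ minimize $T_v/p_i(v)$ over the support of $p_i$. Then $\P(\ell(i)\ne\ell(j))\le2\|p_i-p_j\|$ for all $i,j$.
\end{lemma}

\begin{proof}
Put $t=\|p_i-p_j\|$. If $p_i(v)p_j(v)>0$, conditioning on $T_v$ gives
\[
\P(\ell(i)=\ell(j)=v)=\Big(\sum_z\max\Big\{\frac{p_i(z)}{p_i(v)},\frac{p_j(z)}{p_j(v)}\Big\}\Big)^{-1}
\ge\frac{\min\{p_i(v),p_j(v)\}}{1+t}.
\]
The sum over $v$ is at least $(1-t)/(1+t)\ge1-2t$.
\end{proof}

\begin{proposition}\label{pr:upper}
For every $r$-kernel $p$ and every finite action set, there is a private protocol of radius $3r$ such that, in every $\mc F$-separable game,
\[
R_i\le2\sum_{\mc J}\osc(u_i^{\mc J})\sum_{j\in\mc J}\|p_i-p_j\|\qquad\forall i\in\mc V.
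\]
\end{proposition}

\begin{proof}
Let $T_v$ be part of the seed of $v$, and call the nonempty sets $\ell^{-1}(v)$ clusters. On each cluster $\mc C$, consider the game that retains only the terms $u_i^{\mc J}$ with $\{i\}\cup\mc J\subseteq\mc C$. Select a mixed Nash equilibrium of this game by a fixed rule. The members of $\mc C$ sample their actions from it, using fresh private randomness.

The cluster of $i$ lies in $B_{2r}(i)$, and membership in it is determined by the variables $T_v$ with $v\in B_{3r}(i)$. So the protocol has radius $3r$.

Conditionally on $(T_v)$, no map $\sigma$ increases the expected sum of the retained terms of player $i$. Each discarded term increases by at most $\osc(u_i^{\mc J})$. By Lemma \ref{le:coupling}, that term is discarded with probability at most $2\sum_{j\in\mc J}\|p_i-p_j\|$.
\end{proof}

\subsection{From equilibria to kernels}

The converse rests on a game in which every player chooses a label, and also bets on differences between the label distributions of her neighbors. One label is acceptable to everybody, and this forces the distributions at nearby nodes to be close in equilibrium. However, that label is hidden among many decoys that are acceptable only in bounded regions. A local protocol must therefore achieve agreement with decoys, and their locations define a kernel. In Step 2 below we sum regrets as in the analysis of zero-sum polymatrix games in \cite{CCDP}.

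\begin{lemma}\label{le:lower}
Let $w_{ij}=w_{ji}>0$ be weights on $\mc E$ with total sum one, and put $W_i=\sum_{j\in\mc N_i}w_{ij}$. Let $r\ge0$ and $M\ge1$ be integers. There is an action set, of size bounded in terms of $r$, $M$, and the maximum degree, with the following property. For every public protocol of radius $r$, there are a normalized pairwise game and an $(r+1)$-kernel $p$ such that
\begin{equation}\label{eq:lower}
\sum_{\{i,j\}\in\mc E}w_{ij}\|p_i-p_j\|\le5\sum_iW_iR_i^c+\frac2M .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the games.} Choose greedily a coloring $\chi:\mc V\to C$ in which distinct nodes at distance at most $2r+3$ have different colors. Define the set of labels, and the labels acceptable to $i$, by
\[
\mc L=\{*\}\cup\big(C\times\{1,\dots,M\}\big),\qquad
\mc L_i=\{*\}\cup\big(\chi(B_r(i))\times\{1,\dots,M\}\big).
\]
An action of player $i$ consists of a label $a_i\in\mc L$ and a function $g_{ij}:\mc L\to\{0,1\}$ for each $j\in\mc N_i$. Dummy components make the action set the same for all players. Put
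\[
\hat g_{ij}=g_{ij}-\sum_{l\in\mc N_i}\frac{w_{il}}{W_i}\,g_{il}.
\]
Then $|\hat g_{ij}|\le1$ and
\begin{equation}\label{eq:center}
\sum_{j\in\mc N_i}w_{ij}\,\hat g_{ij}(a)=0\qquad\forall a\in\mc L.
\end{equation}
For each permutation $\pi$ of $\mc L$, define a game by
\begin{equation}\label{eq:game}
u_i^\pi=\frac1{5W_i}\sum_{j\in\mc N_i}w_{ij}\Big(\hat g_{ij}(a_j)-\hat g_{ji}(a_i)-\one\{\pi(a_i)\notin\mc L_i\}\Big).
\end{equation}
Each bracket depends only on the actions of $i$ and $j$ and lies in $[-3,2]$. Hence the game is pairwise and normalized. The bets cancel in the weighted sum of the utilities:
\begin{equation}\label{eq:sum}
5\sum_iW_iu_i^\pi=-\sum_iW_i\one\{\pi(a_i)\notin\mc L_i\}.
\end{equation}

\emph{Step 2: small regret forces agreement.} Run the protocol on $u^\pi$. Let $\xi_i^\pi$ be the law of $\pi(a_i)$, and put $\eta_i^\pi=\sum_{j\in\mc N_i}(w_{ij}/W_i)\,\xi_j^\pi$. Consider the fixed deviation of player $i$ to the label $a^*=\pi^{-1}(*)$ and the functions
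\[
g^*_{ij}(a)=\one\{\xi_j^\pi(\pi(a))>\eta_i^\pi(\pi(a))\}.
\]
By the definitions of $\hat g_{ij}$ and $\eta_i^\pi$,
\[
\E\sum_{j\in\mc N_i}w_{ij}\,\hat g^*_{ij}(a_j)
=\sum_{j\in\mc N_i}w_{ij}\sum_a g^*_{ij}(a)\,(\xi_j^\pi-\eta_i^\pi)(\pi(a))
=\sum_{j\in\mc N_i}w_{ij}\|\xi_j^\pi-\eta_i^\pi\|.
\]
The label $a^*$ incurs no penalty. So the expected utility of the deviation, multiplied by $5W_i$, equals
\[
\sum_{j\in\mc N_i}w_{ij}\|\xi_j^\pi-\eta_i^\pi\|-\E\sum_{j\in\mc N_i}w_{ij}\,\hat g_{ji}(a^*).
\]
Since $a^*$ is the same for all players, the last terms add up to zero over $i$, by \eqref{eq:center}. Subtracting the expectation of \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:agree}
5\sum_iW_iR_i^c\ \ge\ \sum_i\sum_{j\in\mc N_i}w_{ij}\|\xi_j^\pi-\eta_i^\pi\|+\sum_iW_i\,\xi_i^\pi(\mc L\setminus\mc L_i).
\end{equation}
Let $S$ be the average of the left side over all $\pi$, and let $\xi_i$ and $\eta_i$ be the averages of $\xi_i^\pi$ and $\eta_i^\pi$. By convexity,
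\begin{equation}\label{eq:average}
S\ \ge\ \sum_i\sum_{j\in\mc N_i}w_{ij}\|\xi_j-\eta_i\|+\sum_iW_i\,\xi_i(\mc L\setminus\mc L_i).
\end{equation}

\emph{Step 3: the common label is hidden.} Fix $i$ and $l\in\{1,\dots,M\}$, and let $\tau$ exchange the labels $*$ and $(\chi(i),l)$. Both labels belong to $\mc L_j$ for every $j\in B_r(i)$. Thus the games $u^\pi$ and $u^{\tau\circ\pi}$ give identical utility terms to all players in $B_r(i)$, and $a_i$ has the same law in both. Averaging over $\pi$ yields $\xi_i(*)=\xi_i((\chi(i),l))$. As this holds for every $l$, we have $\xi_i(*)\le1/M$. Consequently,
\begin{equation}\label{eq:out}
o_i:=1-\xi_i(\mc L_i\setminus\{*\})\le\xi_i(\mc L\setminus\mc L_i)+\frac1M.
\end{equation}

\emph{Step 4: the kernel.} Say that a label $(c,l)$ is \emph{located} for $i$ if $B_{r+1}(i)$ contains a node of color $c$. This node is unique. Let $\psi_i$ map each located label to that node, and every other label, including $*$, to $i$. Let $p_i$ be the image under $\psi_i$ of
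\[
q_i=\tfrac12(\xi_i+\eta_i).
\]
Then $p$ is an $(r+1)$-kernel.

If $j=i$ or $j\in\mc N_i$, all labels in $\mc L_j\setminus\{*\}$ are located for $i$. So the $q_i$-probability of the labels not located for $i$ is at most
\[
o_i'=\frac12\Big(o_i+\sum_{j\in\mc N_i}\frac{w_{ij}}{W_i}\,o_j\Big).
\]
The symmetry of the weights gives $\sum_iW_io_i'=\sum_iW_io_i$.

Let $\{i,j\}\in\mc E$. If a label is located for both nodes, its two images have the same color and are at distance at most $2r+3$, so they coincide. An optimal coupling of $q_i$ and $q_j$ therefore shows that
\[
\|p_i-p_j\|\le\|q_i-q_j\|+o_i'+o_j'
\le\tfrac12\|\xi_i-\eta_j\|+\tfrac12\|\xi_j-\eta_i\|+o_i'+o_j'.
\]
Multiply by $w_{ij}$ and sum over the links. Using \eqref{eq:average}, \eqref{eq:out}, and $\sum_iW_i=2$, we find
\[
\sum_{\{i,j\}\in\mc E}w_{ij}\|p_i-p_j\|
\le\frac12\sum_i\sum_{j\in\mc N_i}w_{ij}\|\xi_j-\eta_i\|+\sum_iW_io_i\le S+\frac2M.
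\]
For some $\pi$, the left side of \eqref{eq:agree} is at least $S$. That game satisfies \eqref{eq:lower}.
\end{proof}

\subsection{The characterization}

Combining the two directions gives the first main result.

\begin{theorem}\label{th:main}
Let $\mc F$ be a reciprocal FDH-graph of order $k$ with network $\mc G$. For every integer $r\ge0$,
\[
\frac1{10}\,\kappa_{\mc G}(r+1)\ \le\ \eps^c_{\mc F}(r)\ \le\ \eps_{\mc F}(r)\ \le\ 2k\,\kappa_{\mc G}(\lfloor r/3\rfloor).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{pr:upper} and the normalization. For the lower bound, note that $\sum w_{ij}\|p_i-p_j\|$ is continuous and convex in the $(r+1)$-kernel $p$, and linear in the probability vector $w$ on $\mc E$. The minimax theorem gives
\[
\kappa_{\mc G}(r+1)=\max_w\min_p\sum_{\{i,j\}\in\mc E}w_{ij}\|p_i-p_j\|.
\]
For strictly positive $w$, Lemma \ref{le:lower} and $\sum_iW_i=2$ bound the inner minimum by $10\,\eps^c_{\mc F}(r)+2/M$, for every $M$. The inner minimum is continuous in $w$, so the bound extends to all $w$. Let $M\to\infty$.
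\end{proof}

\begin{corollary}\label{co:A}
For a family of reciprocal FDH-graphs of bounded order, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sup_{\mc F}\eps_{\mc F}(r)\to0$ as $r\to\infty$;
\item[(ii)] $\sup_{\mc F}\eps^c_{\mc F}(r)\to0$ as $r\to\infty$;
\item[(iii)] the networks have Property A.
\end{enumerate}
Suppose that the degrees are bounded, and replace the maximum over players by the mean in the definitions of $\eps_{\mc F}$ and $\eps^c_{\mc F}$. Then (i) and (ii) are both equivalent to hyperfiniteness.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem \ref{th:main}. Let now the degrees be at most $\Delta$. Proposition \ref{pr:upper} gives mean regret at most $2\Delta\bar\kappa_{\mc G}(r)$ at radius $3r$. For uniform weights we have $W_i\le2\Delta/n$. Hence Lemma \ref{le:lower} bounds the optimal mean coarse regret at radius $r$ from below by $\bar\kappa_{\mc G}(r+1)/(10\Delta)$.

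It remains to see that $\sup_{\mc G}\bar\kappa_{\mc G}(r)\to0$ exactly for hyperfinite families. Lemma \ref{le:coupling} gives a partition into subsets of $r$-balls that cuts at most a fraction $2\bar\kappa_{\mc G}(r)$ of the links. Conversely, given components of size at most $s$, let $p_i$ be the point mass at a representative of the component of $i$. Then $\bar\kappa_{\mc G}(s)$ is at most the fraction of deleted links.
\end{proof}

The theorem also determines the worst case over networks of a given size. The estimates of $\kappa_{\mc G}$ used here are familiar from low-diameter decompositions \cite{LS}.

\begin{corollary}\label{co:log}
Fix $k$, let $n$ be large, and let $n^{-1/2}\le\eps\le1/100$. The least $r$ such that $\eps_{\mc F}(r)\le\eps$ for all reciprocal FDH-graphs of order at most $k$ with at most $n$ nodes is $\Theta(\eps^{-1}\log n)$. The same holds for $\eps^c_{\mc F}$.
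\end{corollary}

\begin{proof}
Put $\beta=\log(n+1)/r$ and $f_i(v)=e^{\beta(r-d(i,v))_+}-1$. Since $f_i(i)=n$, adjacent nodes satisfy
\[
\sum_v|f_i(v)-f_j(v)|\le(e^\beta-1)\sum_v(f_i(v)+1)\le2(e^\beta-1)\sum_vf_i(v).
\]
Rescaling the $f_i$ to probability distributions gives $\kappa_{\mc G}(r)\le\min\{1,2(e^\beta-1)\}\le4\beta$. The upper bound follows from Theorem \ref{th:main}.

For the lower bound, let $L=\lfloor1/(31\eps)\rfloor$. Take a connected cubic graph with $N\le n/(2L)$ nodes and girth $\Omega(\log(n/L))=\Omega(\log n)$, which exists by \cite{ES}. Replace each link by a path of length $L$. The result has at most $n$ nodes, $3NL/2$ links, and girth $\Omega(\eps^{-1}\log n)$.

Suppose that $2r+1$ is less than this girth. Every subset of an $r$-ball then induces a forest, so it has at least as many boundary links as nodes of degree three. Apply this to the level sets of $i\mapsto p_i(v)$, for an $r$-kernel $p$, and sum over $v$. We get $\sum_{\mc E}\|p_i-p_j\|\ge N/2$, and hence $\kappa_{\mc G}(r)\ge1/(3L)$. Theorem \ref{th:main} yields $\eps^c_{\mc G}(r-1)\ge1/(30L)>\eps$.
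\end{proof}

\subsection{Examples}

\begin{example}[Lattices and planar networks]
If the diameter exceeds $2r$, the endpoints of a geodesic of length $2r+1$ have disjoint $r$-balls. Hence $\kappa_{\mc G}(r)\ge1/(2r+1)$. On grids of fixed dimension, a randomly shifted partition into boxes gives $\kappa_{\mc G}(r)=O(1/r)$, by taking $p_i$ to be the law of a representative of the box of $i$. Networks excluding a fixed minor also have random partitions into sets of diameter at most $r$ in $\mc G$ that cut each link with probability $O(1/r)$ \cite{KPR}. For bounded order, the optimal regret on these networks is therefore $\Theta(1/r)$, as long as $2r+2$ is below the diameter. The constants do not depend on the degrees, and the upper bound holds for any number of actions.
\end{example}

\begin{example}[Networks of large girth]
Let $\mc G$ be $\Delta$-regular, with $\Delta\ge3$ and girth larger than $2r+3$. The level-set argument above gives $\kappa_{\mc G}(r+1)\ge1-2/\Delta$. Thus $\eps^c_{\mc G}(r)\ge1/30$, however large $r$ is.
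\end{example}

\begin{remark}
By \cite{ACF}, the potential and harmonic components \cite{CMOP} of a pairwise game are again pairwise on the same network. In terms of mean regret, each of these two classes is easy for public protocols on every network of maximum degree $\Delta$. In a harmonic game, independent uniform play is a Nash equilibrium \cite{CMOP}. In a normalized potential game, the potential has oscillation at most $n$. Color the network properly with $\Delta+1$ colors, and in each round let a uniformly and publicly drawn color class best respond. The expected increase of the potential is at least $\sum_iR_i/(\Delta+1)$. Stopping at a uniform public time in $\{0,\dots,r-1\}$ thus gives mean regret at most $(\Delta+1)/r$. The obstruction in Lemma \ref{le:lower} arises from combining the two components.
\end{remark}

\section{On the role of public randomness}\label{sec:public}

The action sets in Lemma \ref{le:lower} grow with $r$, and Example \ref{ex:learning} shows that they must if the regret is to stay constant. We now prove that a fixed action set suffices against private protocols, on expanders and, for symmetric protocols, on vertex-transitive families of bounded degree without Property A.

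In this section $\mc G$ is $\Delta$-regular and games are pairwise. Let $(Px)_i=\frac1\Delta\sum_{j\in\mc N_i}x_j$. The \emph{spectral gap} of $\mc G$ is the second smallest eigenvalue of $\mathrm{Id}-P$. We also put
\[
\lambda_{\mc G}(r)=\min\big\{\langle f,f-Pf\rangle:\ \langle f,f\rangle=1,\ f\text{ is supported in a ball of radius }r\big\}.
\]
A protocol is \emph{symmetric} if, for some group of automorphisms acting transitively on $\mc V$, relabeling the players of a game by an element of the group relabels the law of the output in the same way. On a vertex-transitive network, this holds when all players follow the same rule and make no use of their names.

For a random vector $x\in\mathbb R^{\mc V}$, let $I$ be an independent uniform node, and write
\[
X=x_I,\qquad Q=\frac1n\,\E\langle x,x-Px\rangle.
\]
The next lemma is a finite version of a standard estimate for factors of independent variables (see, e.g., \cite{LN}).

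\begin{lemma}\label{le:variance}
Let $(Z_j)_{j\in\mc V}$ be independent, and let each $x_i\in[-2,2]$ be a function of $(Z_j)_{j\in B_r(i)}$. Let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\lambda_{\mc G}(r)\ge\lambda$ and $\E x_i$ does not depend on $i$, then $\Var X\le Q/\lambda$.
\item[(b)] If the spectral gap is at least $\lambda$ and all balls of radius $2r$ have at most $n/400$ nodes, then $\Var X\le Q/\lambda+1/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal the variables $Z_v$ one at a time, and write $x-\E x=\sum_vD_v$ as a sum of martingale differences. By independence, the vector $D_v$ is supported in $B_r(v)$. The differences are uncorrelated and $\E x$ is constant, so
\[
nQ=\sum_v\E\langle D_v,D_v-PD_v\rangle\ge\lambda\sum_v\E\langle D_v,D_v\rangle=\lambda n\Var X.
\]
(b) With $\bar x=\frac1n\sum_ix_i$, we have $\Var X=\E(X-\bar x)^2+\Var\bar x$. The first term is at most $Q/\lambda$. Coordinates at distance more than $2r$ are independent, and all covariances are at most $4$. So the second term is at most $4/400$.
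\end{proof}

Thus, on these networks, a private protocol that makes neighbors nearly agree must concentrate on one deterministic value. We exploit this with a family of games in which the equilibrium value has to jump as the composition of the population varies. The use of continuity to defeat a local algorithm is in the spirit of \cite{GS}.

\begin{theorem}\label{th:public}
For every $\lambda\in(0,1]$, there is an action set with at most $10^5/\lambda$ elements for which the following holds. Consider a private protocol of radius $r$ on a regular network $\mc G$, and assume one of these conditions:
\begin{enumerate}
\item[(a)] the protocol is symmetric and $\lambda_{\mc G}(r)\ge\lambda$;
\item[(b)] the spectral gap is at least $\lambda$, and all balls of radius $2r$ have at most $n/400$ nodes.
\end{enumerate}
Then its mean regret exceeds $10^{-10}\lambda^2$ in some normalized pairwise exact potential game.
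\end{theorem}

\begin{proof}
Put $\delta=\lambda/1000$ and $s=4/\lceil80/\delta\rceil$, so that $\delta/40\le s\le\delta/20$. The action set is $\mc A=\{-2,-2+s,\dots,2\}$. For types $t\in\{-1,1\}^{\mc V}$, let $u_i=U_i/9$, where
\[
U_i(x)=-\frac1{2\Delta}\sum_{j\in\mc N_i}(x_i-x_j)^2+\delta\Big(t_ix_i+\frac{x_i^2}2-\frac{x_i^4}4\Big).
\]
This is an exact potential game. Splitting the second term equally among the links of $i$ shows that it is pairwise and normalized. Suppose that the mean regret is at most $10^{-10}\lambda^2=10^{-4}\delta^2$ for every $t$.

Let $h(z)=z^3-z$. The derivative of $U_i$ in $x_i$ is
\[
\rho_i=(Px)_i-x_i+\delta\,(t_i-h(x_i)),
\]
and its second derivative is at least $-2$ on $[-2,2]$. Fix $t$, and let player $i$ deviate from each action $a$ by one step $s$ in the direction of the sign of $\E[\rho_i\mid x_i=a]$. This is feasible, since $\rho_i<0$ when $x_i=2$ and $\rho_i>0$ when $x_i=-2$. Taylor's formula gives
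\[
9R_i\ge s\,\E\big|\E[\rho_i\mid x_i]\big|-s^2.
\]
Therefore
\begin{equation}\label{eq:calibration}
\frac1n\sum_i\E\big|\E[\rho_i\mid x_i]\big|\le s+\frac{9\cdot10^{-4}\delta^2}s\le\frac\delta{10}.
\end{equation}

Now draw the types independently with mean $\theta\in[-1,1]$. From here on, expectations include this randomness. By \eqref{eq:calibration}, we have $|\E\rho_I|\le\delta/10$ and $|\E[X\rho_I]|\le\delta/5$. Since $\sum_i(Px)_i=\sum_ix_i$, the first bound says that
\begin{equation}\label{eq:drift}
|\theta-\E h(X)|\le\frac1{10}.
\end{equation}
Since $|X(t_I-h(X))|\le14$, the second gives $Q\le15\delta$.

Apply Lemma \ref{le:variance} with $Z_j=(t_j,\omega_j)$. In case (a), symmetry ensures that $\E x_i$ does not depend on $i$. In either case,
\[
\Var X\le\frac{15\delta}\lambda+\frac1{100}=\frac1{40}.
\]
Write $\mu(\theta)=\E X$. As $|h''|\le12$ on $[-2,2]$, we have $|\E h(X)-h(\mu(\theta))|\le6\Var X\le3/20$. Together with \eqref{eq:drift}, this gives
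\begin{equation}\label{eq:fold}
|\theta-h(\mu(\theta))|\le\frac14\qquad\forall\theta\in[-1,1].
\end{equation}

The function $\mu$ is a polynomial in $\theta$, hence continuous. We have $h>-1/2$ on $[-1,2]$ and $h<1/2$ on $[-2,1]$. So \eqref{eq:fold} forces $\mu(-1)<-1$ and $\mu(1)>1$.

If $\mu(0)\le0$, then $\mu(\theta)=1/2$ for some $\theta\ge0$, and there $\theta-h(\mu(\theta))\ge3/8$. If $\mu(0)>0$, then $\mu(\theta)=-1/2$ for some $\theta\le0$, and there $\theta-h(\mu(\theta))\le-3/8$. Both cases contradict \eqref{eq:fold}.
\end{proof}

On regular expanders of bounded degree, case (b) shows that private protocols need radius $\Omega(\log n)$ for a fixed accuracy and a fixed action set. Public protocols need only a constant radius, by Example \ref{ex:learning}. Case (a) leads to an exact characterization.

\begin{corollary}\label{co:transitive}
For a family of vertex-transitive networks of bounded degree, the following are equivalent:
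\begin{enumerate}
\item[(i)] for every finite action set and every $\eps>0$, there is $r$ such that each network has a symmetric private protocol of radius $r$ that outputs an $\eps$-correlated equilibrium of every normalized pairwise game;
\item[(ii)] the same holds when only exact potential games are considered and only the mean regret is required to be at most $\eps$;
\item[(iii)] the family has Property A.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (iii). By convexity, averaging an optimal kernel over the automorphism group $\Gamma$ gives an invariant optimal kernel. Use it in Proposition \ref{pr:upper}. To select equilibria symmetrically, first number the members of each cluster according to independent uniform variables, and apply a fixed rule to the renumbered game. This proves (i), which clearly implies (ii).

For the remaining implication, let $f$ attain $\lambda_{\mc G}(r)$ with support in $B_r(o)$, and define
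\[
p_i(v)=\frac n{|\Gamma|}\sum_{\gamma\in\Gamma:\ \gamma o=v}f(\gamma^{-1}i)^2.
\]
By transitivity, this is an invariant $r$-kernel. The triangle and Cauchy--Schwarz inequalities give
\[
\sum_{\{i,j\}\in\mc E}\|p_i-p_j\|\le\frac n2\sum_{\{i,j\}\in\mc E}|f(i)^2-f(j)^2|\le\frac{n\Delta}2\sqrt{2\lambda_{\mc G}(r)}.
\]
The sum $\sum_{j\in\mc N_i}\|p_i-p_j\|$ does not depend on $i$, so $\kappa_{\mc G}(r)\le\Delta\sqrt{2\lambda_{\mc G}(r)}$. Also, $\kappa_{\mc G}(r)$ is nonincreasing in $r$. Hence, if (iii) fails, there is $\lambda\in(0,1]$ such that, for every $r$, some network of the family has $\lambda_{\mc G}(r)\ge\lambda$. Theorem \ref{th:public}(a) then contradicts (ii).
\end{proof}

\begin{remark}
In a game with potential $\phi$, the distribution proportional to $e^{\beta\phi}$ has regret at most $(\log|\mc A|)/\beta$, since its one-player conditional laws are logit responses. By \cite{ACF}, it is a Markov random field that factorizes along the hyperlinks of the game. So the games of Theorem \ref{th:public} have arbitrarily accurate correlated equilibria with an explicit local description. The obstruction concerns the generation of play.
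\end{remark}

When the expansion is strong, two actions are enough.

\begin{example}[Network coordination game]
Let $\mc A=\{0,1\}$. An ordinary player has utility $\frac1\Delta\sum_{j\in\mc N_i}\one\{x_i=x_j\}$, and a player committed to $a$ has utility $\one\{x_i=a\}$. Suppose that $\lambda=\lambda_{\mc G}(r)>1/2$. This holds if $\Delta\ge15$ and the girth exceeds $2r+1$, because then $\lambda\ge1-2\sqrt{\Delta-1}/\Delta$. We claim that every symmetric private protocol of radius $r$ has mean coarse regret at least $(2\lambda-1)^2/(8\lambda)$ for some set of committed players.

When nobody is committed, some action, say $1$, has expected frequency at least $1/2$. Commit each player to $0$ independently with probability $\theta$, and let $\alpha(\theta)=\E X$. By always playing $0$, player $i$ gains at least $x_i(1-2(Px)_i)$. By Lemma \ref{le:variance}(a), the expected mean coarse regret is therefore at least
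\[
2Q-\alpha\ge2\lambda\alpha(1-\alpha)-\alpha.
\]
At $\alpha_0=(2\lambda-1)/(4\lambda)<1/2$, the right side equals the claimed bound. If the continuous function $\alpha$ never takes this value, then $\alpha(1)>\alpha_0$. But at $\theta=1$ all players are committed, so the mean coarse regret equals $\alpha(1)$, which exceeds the bound.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For normalized separable games with reciprocal dependencies, bounded order, and arbitrary finite action sets, sampling an approximate correlated equilibrium locally is as hard as clustering the network, up to constant factors in accuracy and radius. With a fixed action set, learning avoids this limit by means of public randomness. On bounded-degree expanders, private randomness cannot replace it. For symmetric protocols on vertex-transitive networks of bounded degree, it can do so exactly under Property A.

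Three questions remain open. The lower bound of Theorem \ref{th:main} uses influence in both directions along each link, and we do not know the right analogue of $\kappa_{\mc G}$ for nonreciprocal FDH-graphs. We do not know whether the factor $k$ in the upper bound is necessary. Finally, for a fixed action set, we do not know whether Corollary \ref{co:transitive} extends to all protocols on all networks of bounded degree.

\end{document}
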